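# Mean-Square Sampled-Data Consensus over Markovian Random Networks Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of deciding whether a sampled-data consensus algorithm converges in mean square on a directed network whose links fail and recover according to independent, identical two-state Markov chains. The exact criterion of Wu, Meng, Yang, Shi and Johansson has size exponential in the number $|\mathrm E|$ of links. For memoryless links it reduces to a polynomial-time test. For links with memory we prove two lower bounds, with the sampling interval and the link rates given as part of the input. First, the problem is coNP-hard even when these numbers have logarithmically many bits, and under the Exponential Time Hypothesis it cannot be solved in time $2^{o(|\mathrm E|)}$. Under that hypothesis, the known criterion is optimal up to the constant in the exponent. Second, for arbitrary rational inputs the problem is PSPACE-complete. Both reductions use scalar agents, unit link weights and equal failure and recovery rates. The rates are inverse polynomial in the first reduction and exponentially small in the second.

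## 1 Introduction

In a sampled-data consensus algorithm, each node measures its disagreement with its neighbors and holds its control input until the next sample. With a short sampling interval every update is a convex combination, and convergence over a random network is a question of connectivity [1, 2]. With a longer interval the updates overshoot, and convergence depends on the graph and the link statistics together.

Wu, Meng, Yang, Shi and Johansson [1] gave necessary and sufficient conditions for mean-square consensus at an arbitrary sampling interval, for both memoryless and Markovian links. They treat every subgraph as one mode of a jump linear system [3]. For $\mathsf N$ nodes and $|\mathrm E|$ links, their Markovian criterion involves a matrix of order $2^{|\mathrm E|}\mathsf N^2$. Later studies of Markovian consensus networks also use jump linear systems [4, 5], and [4] obtains analytic conditions when all links share one loss process. The same exponential growth arises for epidemics on Markovian networks, where it has been avoided by settling for sufficient conditions [6].

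Hardness results are known for other stability questions. These include interval matrices [7, 8], the joint spectral radius and the Lyapunov exponent [9], and jump systems with uncertain, time-varying transition probabilities [10]. In contrast, mean-square stability under a known Markov chain is decidable in time polynomial in the number of modes. The chain in [1] is a product of identical two-state chains and its modes are unweighted Laplacians, so one may hope to compress the criterion. We know of no earlier lower bound for this model.

In this paper, we show that such a compression would contradict standard complexity assumptions. The main contributions are as follows.

1. Deciding mean-square consensus is coNP-hard, even on sparse graphs and with numbers of $O(\log\mathsf N)$ bits. Under the Exponential Time Hypothesis (ETH), the running time $2^{O(|\mathrm E|)}$ that follows from [1] cannot be improved to $2^{o(|\mathrm E|)}$.
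2. With numbers written in binary, the problem is PSPACE-complete. Hence, unless NP = PSPACE, neither consensus nor its failure always has a certificate that can be checked in polynomial time.

Both results concern directed graphs, with link rates that decrease as the network grows.

Several ideas come from earlier work. Encoding a bilinear maximization in a family of matrices follows [7, 8]. Detecting a reversible computation through an exponentially small spectral gap follows Fefferman and Lin [11]. Our second-moment operator resembles a transverse-field Ising Hamiltonian, whose complexity was studied by perturbation theory in [12]. We also use Bennett's reversible simulation [13] and periodic constraints in the spirit of Orlin [14]. The difficulty specific to this model is that no link is reliable and no weight can be chosen, so the construction must control the spectrum of every subgraph.

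Section 2 formulates the problem. Section 3 records the polynomial-time test for independent networks. Section 4 proves the lower bounds for Markovian networks, and Section 5 concludes.

*Notations:* $\rho(\cdot)$ is the spectral radius, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual vector norms. Node $i$ *listens to* node $j$ if $(j,i)$ is an arc. Subgraphs contain all nodes, and two subgraphs are *adjacent* if they differ in one arc. The Cartesian product of graphs is written $\square$. Constants in $O(\cdot)$ are absolute.

## 2 Problem Formulation

### 2.1 Sampling and Random Networks

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a simple directed graph on $\mathsf N$ nodes, and let $\mathrm G_k$ be its random subgraph at the sampling instant $t_k=k\tau$. Writing $\mathscr N_i(k)$ for the nodes to which $i$ listens in $\mathrm G_k$, the algorithm is

$$x_i(t_{k+1})=x_i(t_k)+\tau\sum_{j\in\mathscr N_i(k)}\big[x_j(t_k)-x_i(t_k)\big].\tag{1}$$

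We adopt the assumptions of [1, Section 4].

**(A1)** *The graph $\mathrm G$ has a directed spanning tree.*

**(A2)** *The arcs evolve as independent Markov chains. At each step a present arc fails with probability $p\in(0,1)$, and an absent arc recovers with probability $q\in(0,1)$.*

**Definition 1.** Algorithm (1) achieves *mean-square consensus* if $\mathbb E\big[\max_{i,j}|x_i(t_k)-x_j(t_k)|^2\big]\to0$ for every initial state and every initial subgraph. The problem **MSC** is to decide this property, given $\mathrm G$ and rational numbers $p,q,\tau$ in binary.

### 2.2 The Second-Moment Operator

Fix a node $o$ and use the coordinates $\tilde x_i=x_i-x_o$, $i\ne o$. Let $L_H$ be the integer matrix of the Laplacian of a subgraph $H$ in these coordinates, and put $W_H=I-\tau L_H$. If $o$ listens to nobody, then $L_H$ is the Laplacian with row and column $o$ deleted.

Let $\Pi$ be the transition matrix of $\mathrm G_k$. For a tuple $X=(X_H)$ of real symmetric matrices, define

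$$(\mathcal TX)_{H}=\sum_{H'}\Pi(H',H)\,W_{H'}X_{H'}W_{H'}^\top .$$

The norm $\|X\|$ is the largest absolute value of an entry of any $X_H$. The following is the criterion of [1, Proposition 2]; see also [3].

**Lemma 1.** *The number $\rho(\mathcal T)$ is an eigenvalue of $\mathcal T$, and the following are equivalent:*

*(i) Algorithm (1) achieves mean-square consensus;*

*(ii) $\rho(\mathcal T)<1$;*

*(iii) $X-\mathcal TX=(I,\dots,I)$ has a unique solution, and all its components are positive definite.*

*Proof.* The operator $\mathcal T$ preserves the cone of positive semidefinite tuples, so the first claim is the Perron–Frobenius theorem for cones [15]. The tuples $\big(\mathbb E[\tilde x(t_k)\tilde x(t_k)^\top1_{\{\mathrm G_k=H\}}]\big)_H$ evolve by $\mathcal T$, and their initial values span the space. Hence (i) and (ii) are equivalent. The Neumann series gives (ii)⇒(iii). Finally, (iii) gives $\mathcal TX\preceq(1-\epsilon)X$ for some $\epsilon>0$, which implies (ii). ∎

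## 3 Independent Random Networks

The links are memoryless when $p+q=1$. The following observation is standard and is included for comparison.

**Proposition 1.** *MSC restricted to $p+q=1$ is decidable in polynomial time.*

*Proof.* Let $L_e$ correspond to the subgraph with the single arc $e$, and put $\bar W=I-\tau qL_{\mathrm G}$. After the first step, the second moment $S$ of $\tilde x$ evolves by

$$S\mapsto \bar WS\bar W^\top+\tau^2q(1-q)\sum_{e\in\mathrm E}L_eSL_e^\top .$$

Any state can occur after the first step, since $\mathrm G_0$ may be empty. The proof of Lemma 1 therefore applies to this map. Condition (iii) becomes a linear system in fewer than $\mathsf N^2$ unknowns, followed by a definiteness test. ∎

## 4 Markovian Random Networks

We first build a network whose least stable subgraphs are the maximizers of a given bilinear form. We then describe $\mathcal T$ for this network when the links switch slowly. Both lower bounds follow from that description.

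### 4.1 A Network Encoding a Bilinear Form

Let $C=[c_{ef}]\in\{0,\pm1\}^{n\times n}$, and set

$$Q(a,b)=a^\top Cb,\qquad Q_*=\max_{a,b\in\{0,1\}^n}Q(a,b).$$

Let $d-2$ be the largest number of nonzero entries in a column of $C$. Fix an odd integer $m\ge3$, and put

$$D=1000n,\qquad \eta=(D-1)^{-m}.$$

The graph $\mathrm G(C,m)$ has a root $o$ that listens to nobody, $D$ *anchors* that listen only to $o$, and two identical sides, labeled $+$ and $-$. Each side has a *hub* $h$ and the following nodes.

- *Relays* $r_1,\dots,r_m$. Relay $r_i$ listens to $o$ and to $r_{i-1}$, where $r_0=h$.
- *Sources* $s_1,\dots,s_n$. Source $s_e$ listens only to $r_m$, through an arc named $a_e$.
- *Sensors* $u_f,w_f$ for $1\le f\le n$. Both listen to $h$ and $o$. Node $u_f$ listens to the sources $s_e$ with $c_{ef}=1$, and $w_f$ to those with $c_{ef}=-1$. Arcs from anchors raise both in-degrees to $d$. One further arc, named $b_f$, goes from $w_f$ to $u_f$.
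- *Sensors* $\tilde u_f,\tilde w_f$ for $1\le f\le n$. They have the same $d$ in-neighbors as $u_f,w_f$, disregarding $b_f$, except that $h$ is replaced by the other hub.

Each hub listens to $o$, the other hub, the last relay of its own side, the $4n$ sensors that listen to it, and $D-4n-3$ anchors. Its in-degree is $D$.

This graph satisfies (A1), has $\mathsf N=D+10n+2m+3$ nodes, and becomes acyclic when the hubs are deleted. The arcs $a_e$, the arcs $b_f$ and the arcs into anchors are called *free*. All other arcs are called *structural*. Both kinds fail according to (A2). In a subgraph, the indicators of the arcs $a_e,b_f$ define a pair $(a,b)$ on each side.

For an integer $0\le K\le n^2$, define

$$\Phi_K(z)=z-D-1-\frac{4n}{z-d}-\frac1{(z-2)^m}\Big(1+\frac K{(z-1)(z-d)(z-d-1)}\Big).$$

On $[D,\infty)$ we have $1\le\Phi_K'\le2$, and $\Phi_K$ has a unique zero $\lambda_K$, which lies in $(D+1,D+2)$. Clearing denominators shows that $\lambda_K$ is an algebraic integer of degree at most $m+4$. Its conjugates have modulus at most $2D$, since $\Phi_K(z)\ne0$ for $|z|>2D$.

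**Lemma 2.** *Let $Q_*\le K\le n^2$ and $\lambda=\lambda_K$. Let $\mathscr O$ be the set of subgraphs that contain all structural arcs and have $Q(a,b)=K$ on both sides. In particular, $\mathscr O$ is empty if $K>Q_*$.*

*(i) If $H\in\mathscr O$, then $\lambda$ is a simple eigenvalue of $L_H$. Apart from these, every nonzero eigenvalue $z$ of every $L_H$ satisfies $|1-2z/\lambda|<1$.*

*(ii) For $H\in\mathscr O$, there are right and left eigenvectors $v_H,\ell_H$ for $\lambda$ with*

$$\ell_H^\top v_H=1,\qquad\|v_H\|_\infty\le1,\qquad\|\ell_H\|_1\le5.$$

*The entries of $v_H$ at sources and anchors have modulus at most $\eta$, and $\|v_H-v_{H'}\|_\infty=O(\eta)$ for all $H,H'\in\mathscr O$.*

*Proof.* Let $z\ne0$ be an eigenvalue of $L_H$ with $|1-2z/\lambda|\ge1$. Then $z$ lies outside the open disc with diameter $[0,D+1]$. Let $d_i$ denote in-degrees in $H$.

**Step 1: $z$ is real and simple, and all arcs into hubs are present.** The anchors contribute only the eigenvalues $0$ and $1$, so we may delete them. Gershgorin's theorem then gives $|z-d_i|\le\min(d_i,4n+2)$ for some $i$. The location of $z$ forces $d_i>D/2$, and hence $\operatorname{Re}z\ge0.49D$.

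In this half-plane, the eigenvector equations

$$(z-d_i)x_i=-\sum_{j:(j,i)\in H}x_j,\qquad x_o=0,\tag{2}$$

at the non-hub nodes determine their values recursively from the hub values $x_+,x_-$. Anchors have value zero. If $|x_\pm|\le1$, induction gives $|x_i|\le3/D$ at every non-hub node, because such a node listens to at most one hub and has $d_i\le d+1\le4n$.

Eliminating these nodes leaves an equation $zx=M(z)x$ for $x=(x_+,x_-)^\top$. Each entry of $M(z)$ is within $3(4n+1)/D\le0.015$ of the corresponding entry of

$$\begin{pmatrix}d_+&-\epsilon_+\\-\epsilon_-&d_-\end{pmatrix},$$

where $d_\pm$ are the hub in-degrees and $\epsilon_\pm\in\{0,1\}$ indicate the arcs between the hubs. By the Schur complement formula, the eigenvalues in the half-plane are the zeros of $\chi(z)=\det(zI-M(z))$, with multiplicity.

For one of the hubs we have $|z-d_\pm|\le1.03$. Therefore

$$\operatorname{Re}z\,(D+1-\operatorname{Re}z)\le(\operatorname{Im}z)^2\le1.03^2,$$

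which gives $\operatorname{Re}z\ge D+0.99$. If an arc into a hub were absent, then $|\chi(z)|\ge0.975\cdot1.975-1.015^2>0$. So all these arcs are present, and $|z-D-1|<1/2$.

On the circle $|z-D-1|=1/2$, the function $(z-D)^2-1$ has modulus at least $3/4$ and differs from $\chi$ by less than $0.1$. By Rouché's theorem, $\chi$ has exactly one zero inside. Thus $z$ is simple and real, and consequently $z\ge\lambda$.

**Step 2: all structural arcs into sensors are present.** By (2), the paths through the last relays contribute at most $2\eta$ in modulus to each entry of $M(z)$. Disregard these paths for the moment, so that the sources have value zero.

For a sensor $i$ with $\delta_i$ structural in-arcs present, let $U_i=1/(z-\delta_i)$ if its arc from the hub is present, and $U_i=0$ otherwise. Then $U_i\le1/(z-d)$, with a deficit of at least $z^{-2}$ if any structural in-arc is absent.

A sensor $\tilde u_f$ or $\tilde w_f$ adds its $U_i$ to the diagonal entry of the hub that listens to it. The pair $u_f,w_f$ adds

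$$(1+\gamma)U_{u_f}+(1-\gamma)U_{w_f},\qquad \gamma=\frac{b_f}{z-\delta_{u_f}-1}\in[0,\tfrac12].$$

Each diagonal entry is therefore at most $D+4n/(z-d)$. If a structural arc into a sensor is absent, one of them is smaller by at least $1/(2z^2)$.

Since $z\ge\lambda$, we have $z-D-4n/(z-d)\ge1$. Restoring the disregarded paths, an absent arc would give

$$\chi(z)\ge\Big(1+\frac1{2z^2}-2\eta\Big)(1-2\eta)-(1+2\eta)^2>0,$$

because $m\ge3$ and $D\ge1000$. This is a contradiction.

**Step 3: the remaining arcs.** On each side $x_{r_m}=-gx_h$ with $0\le g\le(z-2)^{-m}$, since $m$ is odd. The upper bound is attained exactly when all arcs into the relays are present. The sources have values $x_{s_e}=a_e\,g\,x_h/(z-1)$.

Let $S_f$ and $S'_f$ be the sums of the source values heard by $u_f$ and $w_f$. Equation (2) gives

$$-x_{u_f}-x_{w_f}=\frac{2x_h+S_f+S_f'}{z-d}+\frac{b_f(S_f-S_f')}{(z-d)(z-d-1)}.\tag{3}$$

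The same formula holds for $\tilde u_f,\tilde w_f$, with the other hub and without the last term. On each side, set

$$\alpha=g\Big(1+\frac{Q(a,b)}{(z-1)(z-d)(z-d-1)}\Big),\qquad \beta=\frac{g\sum_{e,f}|c_{ef}|a_e}{(z-1)(z-d)}\in[0,\eta].$$

The hub equations become

$$\Big(z-D-\frac{4n}{z-d}\Big)\begin{pmatrix}x_+\\-x_-\end{pmatrix}=\begin{pmatrix}\alpha_++\beta_+&1-\beta_-\\1-\beta_+&\alpha_-+\beta_-\end{pmatrix}\begin{pmatrix}x_+\\-x_-\end{pmatrix}.\tag{4}$$

The matrix in (4) is positive and has column sums $1+\alpha_\pm$. Its spectral radius is at most the larger sum, with equality only if the two sums agree.

Both $\alpha_\pm$ are at most the value $\alpha_*$ obtained from $g=(z-2)^{-m}$ and $Q=K$. On the other hand, $\Phi_K(z)\ge0$ says that the scalar on the left of (4) is at least $1+\alpha_*$. Equality must hold throughout, so $z=\lambda$ and $H\in\mathscr O$.

Conversely, for $H\in\mathscr O$, equation (4) holds with $z=\lambda$ and $(x_+,-x_-)=(1-\beta_-,1-\beta_+)$. This proves (i).

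**Step 4: the eigenvectors.** Let $v_H$ be the eigenvector just found. Its hub entries are $\pm1+O(\eta)$, and its stated properties follow from (2) and (3).

The left eigenvector can be chosen with hub entries $(1,-1)$. Let $L^\circ$ be the non-hub block of $L_H$. The absolute row sums of $(\lambda I-L^\circ)^{-1}$ are at most $1/(\lambda-2d-2)$. Hence the remaining entries of the left eigenvector have total modulus at most $2D/(\lambda-2d-2)\le3$. Its inner product with $v_H$ is at least $2-2\eta-9/D\ge1$. Normalizing gives $\ell_H$. ∎

### 4.2 Slowly Switching Links

Keep the notation of Lemma 2. Let $A$ be the adjacency matrix of the set $\mathscr O$, and put

$$\nu=3(d+2)(m+3)+2.$$

Near $\tau=2/\lambda$, the eigenvectors $v_H$ oscillate with almost constant amplitude. A link transition within $\mathscr O$ preserves the oscillation, whereas a transition out of $\mathscr O$ lets it decay. The next result makes this precise.

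**Proposition 2.** *There is an absolute integer constant $c$ with the following property. Let $0\le\kappa\le|\mathrm E|$, and suppose*

$$p=q=D^{-c\nu^5},\qquad\Big|\tau-\frac2\lambda\Big(1+\frac{\kappa p}4\Big)\Big|\le p^2.\tag{5}$$

*Then $\rho(\mathcal T)\le25$. Suppose further that*

$$(1+p\xi)X-\mathcal TX=pY,\qquad 1\le1+p\xi\le25,\tag{6}$$

*where $Y_H=y_Hv_Hv_H^\top$ for $H\in\mathscr O$ and $Y_H=0$ otherwise. Then the vector $\varphi=(\ell_H^\top X_H\ell_H)_{H\in\mathscr O}$ satisfies*

$$\|X\|\le\mathsf N^c\|\varphi\|_\infty,\qquad\big\|\big((\xi+|\mathrm E|-\kappa)I-A\big)\varphi-y\big\|_\infty\le\mathsf N^c\eta\|\varphi\|_\infty.\tag{7}$$

*If $\mathscr O$ is empty, the conclusion is $X=0$.*

*Proof.* The absolute row sums of $W_H$ are at most $5$, and $\Pi$ is doubly stochastic. Hence $\|\mathcal T\|\le25$.

Let $\mathcal W$ be the operator $X_H\mapsto W_HX_HW_H^\top$ evaluated at $\tau=2/\lambda$. Let $Z_H=\lim_{t\to\infty}e^{-tL_H}$. This substochastic matrix gives the limiting law of a walker that moves to each in-neighbor at rate one and is killed at $o$. It is also the spectral projection of $L_H$ for the eigenvalue $0$, which is semisimple.

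By Lemma 2, the eigenvalue $1$ of $\mathcal W$ is semisimple, with spectral projection $\mathcal P=\mathcal P_0+\mathcal P_1$, where

$$(\mathcal P_0X)_H=Z_HX_HZ_H^\top,\qquad(\mathcal P_1X)_H=1_{\{H\in\mathscr O\}}\,\varphi_Hv_Hv_H^\top .$$

Both projections have norm at most $25$. Finally, let $(\mathcal AX)_H$ be the sum of $X_{H'}$ over all subgraphs $H'$ adjacent to $H$.

**Step 1: a resolvent bound on $\ker\mathcal P$.** Let $\psi(z)=\prod_{j=0}^{d+1}(z-j)^{m+3}$. Paths avoiding the hubs and the root have at most $m+3$ nodes, so $\psi(z)(zI-L^\circ)^{-1}$ is a polynomial matrix. By block inversion, so is $\psi(z)^3\chi(z)(zI-L_H)^{-1}$. The minimal polynomial of $L_H$ therefore has degree at most $\nu$. That of each block of $\mathcal W$ has degree at most $\nu^2$.

An eigenvalue of $\mathcal W$ on $\ker\mathcal P$ has the form $\mu=(1-2z/\lambda)(1-2z'/\lambda)$, where $z,z'$ are eigenvalues of some $L_H$. It satisfies $|\mu|\le1$ and $\mu\ne1$. The number $\lambda^2(1-\mu)$ is a nonzero algebraic integer of degree at most $\nu^3$, and its conjugates have modulus at most $40D^2$. Their product has modulus at least one. Hence, for real $r\ge1$,

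$$|r-\mu|\ge|1-\mu|\ge(40D^2)^{-\nu^3}.$$

If an operator $B$ is annihilated by $\prod_j(z-\zeta_j)$ with all $\zeta_j\ne0$, then

$$B^{-1}=\sum_j\zeta_j^{-1}\prod_{i<j}(I-B/\zeta_i).$$

Applying this to each block gives

$$\big\|(rI-\mathcal W)^{-1}|_{\ker\mathcal P}\big\|\le R=D^{O(\nu^5)},\qquad1\le r\le25.\tag{8}$$

**Step 2: the range of $\mathcal P_0$ is stable.** Put $\mathcal S=\mathcal P_0\mathcal A/|\mathrm E|$. Let $H_0,H_1,\dots$ be the walk on subgraphs that flips one uniformly chosen arc at each stage. Then

$$(\mathcal S^jX)_{H_0}=\mathbb E\big[Z_{H_0}\cdots Z_{H_{j-1}}\,X_{H_j}\,(Z_{H_0}\cdots Z_{H_{j-1}})^\top\big].$$

Thus $\|\mathcal S^j\|$ is at most the largest probability that a walker survives successive jumps by $Z_{H_0},\dots,Z_{H_{j-1}}$.

After its first jump, a surviving walker is at a node $i$ that cannot be reached from $o$ in $H_0$. There are three cases.

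- Node $i$ is not a source. Adding the arc $(o,i)$ kills the walker with probability at least $1/D$.
- Node $i$ is a source whose in-arc is present. Then $(o,r_m)$ is absent, and adding it kills the walker with probability at least $1/2$.
- Node $i$ is a source whose in-arc is absent. First add $(o,r_m)$ if necessary, which leaves the walker at $i$. Adding $(r_m,i)$ then kills it with probability at least $1/2$.

Therefore $\|\mathcal S\|\le1$ and $\|\mathcal S^3\|\le1-1/(D|\mathrm E|^2)$. The Neumann series gives, for $\xi\ge0$,

$$\big\|\big((\xi+|\mathrm E|)I-\mathcal P_0\mathcal A\big)^{-1}\big\|\le3D|\mathrm E|.\tag{9}$$

**Step 3: transitions from $\mathscr O$.** Let $H\in\mathscr O$, and let $H'$ be adjacent to $H$. Every hub, relay and sensor has two arc-disjoint structural paths from $o$, so it can still be reached from $o$ in $H'$. The nonzero columns of $Z_{H'}$ therefore belong to sources and anchors. Lemma 2(ii) gives $\|Z_{H'}v_H\|_\infty\le\eta$, and hence

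$$\|\mathcal P_0\mathcal A\mathcal P_1X\|\le|\mathrm E|\,\eta^2\|\varphi\|_\infty.\tag{10}$$

If $H'$ also lies in $\mathscr O$, the same lemma gives

$$(\ell_{H'}^\top v_H)^2=1+O(\eta).\tag{11}$$

**Step 4: reduction of (6).** In this step $\tilde O$ hides a fixed power of $\mathsf N$. Since $\mathsf N\le D^\nu$ and $\eta\ge D^{-\nu}$, we can take $c$ so large that $pR\le\eta\mathsf N^{-c}$.

The matrix $\Pi$ acts on tuples as $I+p(\mathcal A-|\mathrm E|I)+\tilde O(p^2)$. Also, $(1-\tau\lambda)^2=1+\kappa p+\tilde O(p^2)$. Consequently,

$$\mathcal T-\mathcal W=\tilde O(p),\qquad\mathcal T\mathcal P=\mathcal P+p(\mathcal A-|\mathrm E|I+\kappa\mathcal P_1)\mathcal P+\tilde O(p^2).$$

Apply $I-\mathcal P$ to (6) and use (8). This gives $\|(I-\mathcal P)X\|=\tilde O(pR\|X\|)$. Now apply $\mathcal P$ to (6) and divide by $p$:

$$\big((\xi+|\mathrm E|)I-\kappa\mathcal P_1-\mathcal P\mathcal A\big)\mathcal PX=Y+\tilde O(pR\|X\|).\tag{12}$$

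By (9) and (10), the $\mathcal P_0$ component of (12) yields

$$\|\mathcal P_0X\|=\tilde O\big(\eta\|\varphi\|_\infty+pR\|X\|\big).$$

Add the bounds on the three components of $X$, using $\|\mathcal P_1X\|\le\|\varphi\|_\infty$. For large $c$, the terms $\tilde O(pR\|X\|)$ can be absorbed on the left. We obtain $\|X\|=\tilde O(\|\varphi\|_\infty)$, and then $\|\mathcal P_0X\|=\tilde O(\eta\|\varphi\|_\infty)$. The $\mathcal P_1$ component of (12), together with (11), gives the second inequality in (7). ∎

For rational $\kappa$, a multiple $\tau$ of $p^2$ satisfying (5) can be found in polynomial time by bisection on $\Phi_K$.

### 4.3 An Exponential Lower Bound

ETH asserts that, for some $\epsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\epsilon n})$. We use two facts about Independent Set on $n$-vertex graphs of maximum degree three. It is NP-complete [16], and under ETH it has no $2^{o(n)}$-time algorithm [17, 18].

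**Theorem 1.** *MSC can be solved in time $2^{O(|\mathrm E|)}$ times a polynomial in the input length. On instances where $|\mathrm E|=O(\mathsf N)$, $p=q$, and all numbers have $O(\log\mathsf N)$ bits, the following hold.*

*(i) MSC is coNP-hard.*

*(ii) Under ETH, MSC cannot be solved in time $2^{o(|\mathrm E|)}$.*

*(iii) It is NP-hard to approximate, within a factor $1+\mathsf N^{-10}$, the supremum of the sampling intervals that give mean-square consensus.*

*Proof.* The upper bound follows from Lemma 1(iii) by Gaussian elimination.

For the lower bounds, take a graph of maximum degree three on $n_0$ vertices and an integer $0\le K_0<n_0$. We ask whether its independence number exceeds $K_0$. Let $C$ be the identity minus the adjacency matrix of two disjoint copies of this graph, so that $n=2n_0$.

Suppose the supports of $a$ and $b$ meet in a set $S$ that spans $e(S)$ edges. Then $Q(a,b)\le|S|-2e(S)$, and $S$ contains an independent set of at least this size. Taking $a=b$ to indicate a largest independent set, we see that $Q_*$ is twice the independence number of the original graph.

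Use $\mathrm G(C,3)$, and choose $p,q,\tau$ by (5) with $K=2K_0+1$, $\lambda=\lambda_K$ and $\kappa=0$. Here $d\le6$, so $\nu$ is bounded. Thus $|\mathrm E|=O(n_0)$ and all numbers have $O(\log\mathsf N)$ bits.

Suppose the independence number is at most $K_0$. Then $Q_*<K$ and $\mathscr O$ is empty. Proposition 2 with $Y=0$ shows that $\mathcal T$ has no real eigenvalue that is at least $1$. By Lemma 1, mean-square consensus holds.

Otherwise $Q_*\ge K+1$. Then $\Phi_{Q_*}(\lambda_K)\le-(D+1)^{-6}$, so $\lambda_{Q_*}\ge\lambda_K+D^{-7}$. By Lemma 2 applied with $Q_*$, some subgraph $H$ has the eigenvalue $\lambda_{Q_*}$. Every $\tau'\ge(1-D^{-9})\tau$ satisfies

$$\tau'\lambda_{Q_*}-1\ge1+D^{-8}.$$

Start from $H$ and the corresponding eigenvector, with sampling interval $\tau'$. The event that no link changes during $k$ steps gives

$$\mathbb E\|\tilde x(t_k)\|_2^2\ge\big[(1-p)^{|\mathrm E|}(1+D^{-8})^2\big]^k\,\|\tilde x(t_0)\|_2^2\to\infty.$$

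Consensus therefore fails for every such $\tau'$, including $\tau$. Since $\mathsf N>D$, all three claims follow. ∎

### 4.4 PSPACE-Completeness

Theorem 1 uses only the maximum of $Q$. Proposition 2 also detects how the maximizers are connected to each other, and this can encode an exponentially long computation.

**Theorem 2.** *MSC is PSPACE-complete under polynomial-time many-one reductions. It remains so when $p=q$.*

We start with two supporting lemmas. A *guarded gate* acts on one, two or three Boolean wires. It is an injective map from a nonempty set of admissible values of these wires to values of the same wires. A *guarded circuit* is a finite sequence of such gates. It computes a partial injection on the values of all its wires.

**Lemma 3.** *Deciding whether a guarded circuit has a periodic point is PSPACE-hard.*

*Proof.* We reduce from the truth of a quantified Boolean formula, which is PSPACE-complete [19]. For an assignment $\omega$ of the first $i$ variables and a memory bit $z$, define a straight-line program $\mathrm{Eval}(\omega,z)$. If $\omega$ is complete, the program flips $z$ exactly when $\omega$ satisfies the quantifier-free part. Otherwise it does the following.

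1. Run $\mathrm{Eval}(\omega0,z_{i,0})$ and $\mathrm{Eval}(\omega1,z_{i,1})$.
2. Flip $z$ if the conjunction or disjunction of $z_{i,0},z_{i,1}$ is true, according to the next quantifier.
3. Repeat the two calls of item 1.

By induction, if the work bits start at zero, the program restores them and flips $z$ exactly when the formula is true under $\omega$.

Append an unconditional flip of $z$ to $\mathrm{Eval}(\emptyset,z)$, and pad with idle instructions to a length $T$ that is a power of two. This program maps the zero memory to itself exactly when the formula is true. Its $t$-th instruction can be found in polynomial time by descending the recursion.

Consider the following partial map on pairs consisting of a counter $t$ and a memory. It is undefined if $t=0$ and the memory is nonzero. Otherwise it executes instruction $t$ and increments $t$ modulo $T$. It has a periodic point exactly when the formula is true.

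This map consists of one test and polynomially many operations that flip one bit according to a polynomial-time function of the other bits. Implement each by computing the function on auxiliary wires with NOT, controlled-NOT and Toffoli gates, using the result, and uncomputing it [13]. One-wire gates with domain $\{0\}$ perform the test, and check at the start that all auxiliary wires are zero. ∎

**Lemma 4.** *From a guarded circuit one can compute in polynomial time a matrix $C\in\{0,\pm1\}^{n\times n}$ and an integer $K$ with $Q_*\le K\le n$, such that the following holds. Let $\Gamma$ be the subgraph of the cube $\{0,1\}^{2n}$ induced by $\{(a,b):Q(a,b)=K\}$. Then $\Gamma$ has maximum degree at most two, and it contains a cycle if and only if the circuit has a periodic point.*

*Proof.* **Step 1: labels.** Add identity gates so that every wire is used and the number of gates is odd and at least three. Then repeat the circuit three times. This preserves the existence of a periodic point. Write the number of gates as $P=2K+1$, and extend the gate sequence periodically to $\mathbb Z$. Any $K-1$ consecutive gates use every wire.

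A *label* of a gate is one of its admissible inputs. Labels of gates $i<j$ *conflict* if they disagree on a wire that runs directly from the output of $i$ to the input of $j$. This requires $j-i\le K-1$.

Given labels for the $K-1$ gates preceding $j$, at most one label of $j$ avoids conflicts with them. By injectivity, the same holds for the $K-1$ gates following $j$. A conflict-free labeling of $\mathbb Z$ is a run that continues forever in both directions. It exists exactly when the circuit has a periodic point.

**Step 2: the form.** Introduce variables $a_{j,\sigma},b_{j,\sigma}$ for $j\in\mathbb Z_P$ and each label $\sigma$ of gate $j$. Put $A_j=\sum_\sigma a_{j,\sigma}$ and $B_j=\sum_\sigma b_{j,\sigma}$, and define

$$Q=\sum_j\Big(2\sum_\sigma a_{j,\sigma}b_{j,\sigma}-A_jB_j\Big)-\sum_jA_{j-K}B_j-\sum a_{j,\sigma}b_{i,\sigma'}.\tag{13}$$

The last sum runs over conflicting pairs $(i,\sigma'),(j,\sigma)$ with $i<j$, counted once per period. In the three sums, the gate index of $a$ exceeds that of $b$, modulo $P$, by $0$, by $K+1$, and by a number in $[1,K-1]$, respectively. Hence all coefficients lie in $\{0,\pm1\}$.

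Call the bits $\bar a_j=\min(A_j,1)$ and $\bar b_j=\min(B_j,1)$ the *pattern* of $(a,b)$. If gate $j$ has $\mu$ labels selected in both $a$ and $b$, then $A_jB_j\ge\mu^2$. So the $j$-th bracket in (13) is at most $\bar a_j\bar b_j$. When $\bar a_j\bar b_j=1$, equality means that $a$ and $b$ select the same single label. Consequently,

$$Q\le\bar Q:=\sum_j\bar a_j\bar b_j-\sum_j\bar a_{j-K}\bar b_j .$$

**Step 3: the optimal patterns.** Since $\gcd(K,P)=1$, the $2P$ pattern bits can be arranged in one ring,

$$\dots,\ \bar a_j,\ \bar b_j,\ \bar a_{j-K},\ \bar b_{j-K},\ \bar a_{j+1},\ \dots$$

Call a pair $(\bar a_j,\bar b_j)$ violated if its bits differ, and a pair $(\bar b_j,\bar a_{j-K})$ violated if its bits agree. The number of violated pairs equals $P-2\bar Q$, which is odd. Thus $\bar Q\le K$, with equality exactly when one pair is violated.

There are $4P$ such patterns. From each of them, the only single flips that preserve equality are the flips of the two bits in the violated pair. These patterns form one cycle, which passes through the following rows for each $j$ in turn.

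| Support of $\bar a$ | Support of $\bar b$ |
|---|---|
| $[j-K,\,j-1]$ | $[j-K,\,j-1]$ |
| $[j-K,\,j]$ | $[j-K,\,j-1]$ |
| $[j-K,\,j]$ | $[j-K,\,j]$ |
| $[j-K+1,\,j]$ | $[j-K,\,j]$ |

**Step 4: the graph $\Gamma$.** We have $Q=K$ exactly when the pattern is in the table, every gate in both supports carries one common label, and the last sum in (13) vanishes.

Call the union of the two supports the *window*. It has at most $K+1$ gates. Only its first gate can be missing from the support of $\bar a$, and only its last from that of $\bar b$. The last sum in (13) therefore counts exactly the conflicts inside the window. By Step 1, a gate that lies in only one support also carries a single label. Hence the vertices of $\Gamma$ are precisely the patterns in the table together with a conflict-free labeling of the window.

In particular $A_j,B_j\le1$ on $\Gamma$. An edge of $\Gamma$ thus moves the pattern one step forward or backward. By Step 1, each vertex has at most one neighbor in each direction.

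Following a cycle of $\Gamma$ in both directions gives a conflict-free labeling of $\mathbb Z$. Conversely, such a labeling gives an infinite forward walk in the finite graph $\Gamma$, and hence a cycle. ∎

*Proof of Theorem 2.* **Membership.** The linear system in Lemma 1(iii) has exponential size, and each of its entries is computable in polynomial time. Determinants and adjugates of integer matrices are computable in space polylogarithmic in the input length [20]. Cramer's rule followed by Sylvester's criterion therefore decides (iii) in polynomial space, with intermediate bits recomputed on demand.

**Hardness.** Take $C$, $K$ and $\Gamma$ from Lemma 4. In $\mathrm G(C,m)$, the adjacency graph of $\mathscr O$ is

$$\Gamma\,\square\,\Gamma\,\square\,\{0,1\}^D.$$

The three factors correspond to the two sides and to the arcs into anchors.

Each component of $\Gamma$ is a path or a cycle on $l\le4^n$ vertices. Its eigenvalues are $2\cos(\pi i/(l+1))$ or $2\cos(2\pi i/l)$, respectively, for $1\le i\le l$. Put $\delta=16^{-n}$ and $\theta=D+4$. Every eigenvalue of $A$ then either equals $\theta$ or is at most $\theta-\delta$. Moreover, $\theta$ occurs exactly when $\Gamma$ has a cycle.

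Since $|\mathscr O|\le2^{4n+D}$ and $\mathsf N=O(n+m)$, we can choose an odd $m=O(n)$ such that

$$\mathsf N^c\,\eta\,2^{(4n+D)/2}\le\delta/8.$$

Set $\kappa=|\mathrm E|-\theta+\delta/2$, and choose $p,q,\tau$ by (5). The instance is computable in polynomial time.

The symmetric matrix $B=(\theta-\delta/2)I-A$ has $\|B^{-1}\|_2\le2/\delta$. For any solution of (6), inequality (7) gives

$$\|(\xi I+B)\varphi-y\|_2\le\frac\delta8\|\varphi\|_2.\tag{14}$$

Suppose that $\Gamma$ has no cycle, so that $B\succeq(\delta/2)I$. If $\rho(\mathcal T)\ge1$, Lemma 1 provides a nonzero solution of (6) with $y=0$ and $\xi\ge0$. But (14) forces $\varphi=0$, and then (7) forces $X=0$. This argument includes the case $\mathscr O=\emptyset$. Hence $\rho(\mathcal T)<1$, and mean-square consensus holds.

Suppose instead that $\Gamma$ has a cycle $\Gamma_0$. Let $y$ be the indicator of $\Gamma_0\,\square\,\Gamma_0\,\square\,\{0,1\}^D$, so that $By=-(\delta/2)y$. If $\rho(\mathcal T)<1$, then $X=p\sum_{k\ge0}\mathcal T^kY$ solves (6) with $\xi=0$. Its components are positive semidefinite, so $\varphi\ge0$. Applying $B^{-1}$ in (14) gives

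$$\Big\|\varphi+\frac2\delta\,y\Big\|_2\le\frac14\|\varphi\|_2.$$

This is impossible, because $\varphi$ and $y$ are nonnegative and $y\ne0$. Hence consensus fails.

Mean-square consensus therefore holds exactly when the circuit has no periodic point. Since PSPACE is closed under complement, Lemma 3 completes the proof. ∎

**Remark 1.** Suppose that the Markovian criterion of [1] could be replaced by an equivalent linear matrix inequality constructible in polynomial time. By Theorem 2, feasibility of linear matrix inequalities would then be PSPACE-hard. For memoryless links such an inequality exists, by the proof of Proposition 1.

## 5 Conclusions

We have determined the complexity of deciding mean-square sampled-data consensus over the two random network models of [1]. The results are summarized in the following table.

| Links | Input numbers | Complexity of MSC |
|---|---|---|
| Independent | binary | polynomial time |
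| Markovian | $O(\log\mathsf N)$ bits | coNP-hard; exponent linear in the number of links is optimal under ETH |
| Markovian | binary | PSPACE-complete |

Our reductions use directed graphs and long link memory. They leave open the complexity for undirected links, for fixed rates with $p+q\ne1$, and for constant-factor approximation of the largest admissible sampling interval.

## References

[1] J. Wu, Z. Meng, T. Yang, G. Shi, and K. H. Johansson, "Sampled-data consensus over random networks," arXiv:1503.06714, 2015.

[2] I. Matei, J. S. Baras, and C. Somarakis, "Convergence results for the linear consensus problem under Markovian random graphs," *SIAM Journal on Control and Optimization*, vol. 51, 2013.

[3] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[4] L. Xu, Y. Mo, and L. Xie, "Distributed consensus over Markovian packet loss channels," arXiv:1810.03314, 2018.

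[5] S. H. Cen, V. Srivastava, and N. E. Leonard, "Robustness and centrality in Markov-switching networks," arXiv:2606.25888, 2026.

[6] M. Ogura and V. M. Preciado, "Stability of spreading processes over time-varying large-scale networks," *IEEE Transactions on Network Science and Engineering*, vol. 3, 2016.

[7] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Mathematics of Control, Signals, and Systems*, vol. 6, 1993.

[8] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Mathematics of Control, Signals, and Systems*, vol. 6, 1993.

[9] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Mathematics of Control, Signals, and Systems*, vol. 10, 1997.

[10] Y. Zacchia Lun, A. D'Innocenzo, and M. D. Di Benedetto, "Robust stability of polytopic time-inhomogeneous Markov jump linear systems," *Automatica*, vol. 105, 2019.

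[11] B. Fefferman and C. Y.-Y. Lin, "A complete characterization of unitary quantum space," in *Proc. ITCS*, 2018.

[12] S. Bravyi and M. Hastings, "On complexity of the quantum Ising model," *Communications in Mathematical Physics*, vol. 349, 2017.

[13] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM Journal on Computing*, vol. 18, 1989.

[14] J. B. Orlin, "The complexity of dynamic languages and dynamic optimization problems," in *Proc. STOC*, 1981.

[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, 1976.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

[18] D. S. Johnson and M. Szegedy, "What are the least tractable instances of max independent set?" in *Proc. SODA*, 1999.

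[19] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[20] S. A. Cook, "A taxonomy of problems with fast parallel algorithms," *Information and Control*, vol. 64, 1985.
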